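# Purely Private Contextual Linear Bandits Pay Quadratically in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual linear bandits under joint differential privacy, the problem introduced by Shariff and Sheffet. Known lower bounds on the additional regret due to joint privacy are linear in the dimension $d$. We show that under pure privacy the cost is quadratic, and that hiding the contexts alone causes it.

We first give an $\varepsilon$-jointly private variant of linear UCB with regret $\tilde O(d\sqrt n+d^2/\varepsilon)$ over $n$ rounds of adversarial contexts. Our main result is that every $\varepsilon$-jointly private learner incurs regret $\Omega(\min\{n,\ d^2/\varepsilon,\ d/\varepsilon^2\})$. The hard instances have two actions, noiseless $\pm1$ rewards, and features and parameters of norm $O(\sqrt d)$. For such norms this determines the minimax regret, up to logarithms, when $\varepsilon\le 1/d$. For learners that act on a privately published model, it does so for all $\varepsilon\le1$.

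## 1 Introduction

In a *multi-armed bandit*, a learner acts repeatedly and observes only the reward of the action it took. In a *contextual linear bandit*, each round brings a new user, whose context assigns a $d$-dimensional feature vector to every action. One unknown linear function of the features gives the expected rewards of all users.

Consider a clinic choosing between two treatments. Its choice must depend on the patient's record, and it should improve with experience. Yet the treatments given to later patients should not disclose the records of earlier ones. Shariff and Sheffet [1] formalized this using *joint differential privacy* (JDP) [2]. They gave $(\varepsilon,\delta)$-JDP algorithms that perturb the $d\times d$ Gram matrix of the features. They also proved that pure privacy ($\delta=0$) adds $\Omega(d\log(n)/\varepsilon)$ regret in a $d$-armed bandit without contexts.

Their algorithms thus protect about $d^2$ numbers describing the contexts, while their lower bound charges only for $d$ numbers describing the rewards. Since the learner needs only a $d$-dimensional parameter, one might expect that the cost of the matrix can be avoided. We prove that under pure privacy it cannot.

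### 1.1 Problem Formulation

**Stochastic Contextual Linear Bandits.** Fix a finite action set $\mathcal A$. For each $a\in\mathcal A$, user $t$ holds a feature vector $x_{t,a}\in\mathbb R^d$ with $\|x_{t,a}\|\le L$ and a reward $y_{t,a}\in[-1,1]$. The learner sees the features, picks $a_t$, and observes $y_t:=y_{t,a_t}$. We write $x_t:=x_{t,a_t}$. Given the past, the features and the learner's coins, $y_{t,a}$ has mean $\langle\theta^*,x_{t,a}\rangle$, where $\|\theta^*\|\le S$. The pseudo-regret is
$$\widehat R_n:=\sum_{t\le n}r_t,\qquad r_t:=\max_a\langle\theta^*,x_{t,a}-x_t\rangle .$$
As in [1], the bound on the rewards is separate from $L$ and $S$. By rescaling, only the product $LS$ matters, and without privacy it enters the regret only logarithmically.

**Joint Differential Privacy.** Two sequences of users are *$t$-neighbors* if they differ only in user $t$. Following [3, 4], a user's record includes the rewards of all actions.

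**Definition 1.** A learner is *$(\varepsilon,\delta)$-JDP* if, for all $t$, all $t$-neighbors and every event $E$ determined by $(a_s)_{s\ne t}$, the two runs satisfy $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$. It is an *$(\varepsilon,\delta)$-billboard learner* if it posts a message before each round, its action is a fixed function of that message and the current features, and the same inequality holds for all events determined by the messages. We omit $\delta$ when it is $0$, and we assume $\varepsilon\le1$.

Billboard learners are JDP [5], and they include the algorithms of [1, 3]. Our lower bound for JDP uses only events determined by the *later* actions $(a_s)_{s>t}$, which are the ones considered in [1].

### 1.2 Our Contributions and Paper Organization

Section 3 analyzes a version of linear UCB whose perturbations are measured in the geometry of the current confidence ellipsoid. Section 4 instantiates it with two kinds of noise. Nuclear-norm noise gives pure privacy at an additive cost of $\tilde O(d^2/\varepsilon)$. Gaussian noise gives approximate privacy at a cost of $\tilde O(d^{3/2}\sqrt{\ln(1/\delta)}/\varepsilon)$.

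Section 5 contains the main result, Theorem 8, which shows that the exponent $2$ is optimal. It uses a simple class of two-action problems that we call *sign instances*. For $\varepsilon\le\min\{1/d,1/4000\}$ and $n\ge d^2/\varepsilon$, the optimal regret on this class is as follows.

| Requirement | Regret | Where |
|---|---|---|
| No privacy | at most $2d$ | Appendix D |
| $\varepsilon$-JDP, i.i.d. users | $\tilde O(d/\varepsilon)$ | Appendix D |
| $\varepsilon$-privacy of the rewards only | $\tilde O(d^{3/2}/\varepsilon)$ | Appendix D |
| $(\varepsilon,\delta)$-JDP | $\tilde O(d^{3/2}\sqrt{\ln(1/\delta)}/\varepsilon)$ | Corollary 7 |
| $\varepsilon$-JDP | $\tilde\Theta(d^2/\varepsilon)$ | Corollary 7, Theorem 8 |

**Future Directions.** We leave three cases open. The first is the range $1/d\ll\varepsilon\ll1$ for learners outside the billboard model. The second is $L=S=1$, where our lower bound reduces to the known $\Omega(d/\varepsilon)$. The third is whether the exponent $3/2$ is necessary under approximate privacy when $LS$ is large.

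### 1.3 Related Work

**Private Contextual Bandits.** The privacy term in the general regret bound of [1] grows as $\sqrt{n/\varepsilon}$, and Azize and Basu [6] asked for the optimal rate. Chen et al. [7] made the cost additive for i.i.d. contexts. For adversarial contexts and $\delta>0$, Zhou [3] obtained an additive $\tilde O(d^{5/2}/\varepsilon)$. That paper also reports a concurrent $\tilde O(d^2/\varepsilon)$ bound of Saha et al. and conjectures that it can be improved. Our Gaussian variant confirms the conjecture.

He, Zhang and Zhang [8] proved a lower bound on the privacy cost of $\Omega(d/(\varepsilon+\delta))$. Luu [4] showed that lower bounds for visible actions need not transfer to JDP, and separated pure from approximate JDP for bandits with many arms. To our knowledge, no earlier lower bound on the cost of JDP in linear bandits is superlinear in $d$. Protecting only the rewards was studied by Neel and Roth [9].

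**Differential Privacy.** Our algorithm combines known tools. Using the tree-based algorithm [10, 11] inside linear UCB is from [1]. Uncertainty weights are from [12], and they were used for privacy, with geometry-dependent noise, in [3, 7]. Repeated private whitening goes back to [13]. Nuclear-norm noise is a $K$-norm mechanism [14], applied to covariance estimation in [15].

Our lower bound uses the known principle that a purely private computation on $n$ records reveals $O(\varepsilon n)$ bits [16]. The new ingredient is a sequence of contexts on which an accurate learner must reveal $\Omega(d^2)$ bits, although $O(d\log d)$ bits describe an optimal policy.

## 2 Preliminaries and Notation

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We write $\|x\|_V^2=x^\top Vx$. For a vector or matrix $X$, let $\mathrm{clip}(X)=X/\max\{1,\|X\|_F\}$. The notation $\tilde O$ hides powers of $\log(2+ndLS)$ and $\log n$. Standard facts are collected in Appendix A.

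**Notation.**

- $\alpha$ is a failure probability and $\lambda:=1/S^2$.
- $h:=1+\lceil\log_2n\rceil$. There are fewer than $2n$ dyadic intervals in $[n]$, and each round lies in at most $h$ of them.
- $\mathcal I_t$ is the standard partition of $\{1,\dots,t-1\}$ into at most $h$ dyadic intervals.
- $\Gamma:=d\ln(1+nL^2S^2/d)$.
- $\beta:=3\big(1+\sqrt{2\ln(2/\alpha)+\Gamma}\big)$.

## 3 Linear UCB with Whitened Perturbations

Every dyadic interval $I$ receives independent noise, consisting of a symmetric matrix $N_I$ and a vector $\nu_I$. The analysis depends on the noise through a single number.

**Definition 2.** A bound $\rho\ge1$ is *accurate* if, with probability at least $1-\alpha/2$, every $I$ satisfies $\|N_I\|\le\rho$ and $\|\nu_I\|\le\rho$.

**Algorithm 1.** Set $\kappa:=1/(36h\rho)$. In each round $t$:

1. Let $V_t=\lambda\,\mathrm{Id}+\sum_{I\in\mathcal I_t}\tilde G_I$, replacing it by $\lambda\,\mathrm{Id}$ if it is not positive definite. Let $\hat\theta_t=V_t^{-1}\sum_{I\in\mathcal I_t}\tilde u_I$. Post $(V_t,\hat\theta_t)$.
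2. Pick $a_t$ maximizing $\langle\hat\theta_t,x_{t,a}\rangle+\beta\|x_{t,a}\|_{V_t^{-1}}$, breaking ties in a fixed order. Observe $y_t$.
3. Let $q_t=\|x_t\|_{V_t^{-1}}$ and $w_t=\min\{1,\ \kappa\min\{1,\beta q_t\}/q_t^2\}$, with $w_t=1$ if $q_t=0$.
4. For each dyadic $I$ ending at $t$, put $z_s=V_t^{-1/2}x_s$ and compute
$$P_I=N_I+\sum_{s\in I}\mathrm{clip}\Big(\frac{w_sz_sz_s^\top}{3\kappa}\Big),\qquad p_I=\nu_I+\sum_{s\in I}\mathrm{clip}\Big(\frac{w_sz_s(y_s-\langle\hat\theta_t,x_s\rangle)}{7\kappa\beta}\Big),$$
$$\tilde G_I=3\kappa V_t^{1/2}P_IV_t^{1/2},\qquad \tilde u_I=7\kappa\beta V_t^{1/2}p_I+\tilde G_I\hat\theta_t .$$

The vector $p_I$ aggregates residuals. As a result, the noise in the Gram matrix multiplies the small vector $\hat\theta_t-\theta^*$ instead of $\theta^*$.

**Proposition 3.** Let $\rho$ be accurate and let $U_t=\lambda\,\mathrm{Id}+\sum_{s<t}w_sx_sx_s^\top$. With probability at least $1-\alpha$, for all $t\le n$,
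$$\tfrac12U_t\preceq V_t\preceq\tfrac32U_t\qquad\text{and}\qquad\|\hat\theta_t-\theta^*\|_{V_t}\le\beta .$$

### 3.1 Regret Bounds

**Theorem 4.** If $\rho$ is accurate, then with probability at least $1-\alpha$ Algorithm 1 satisfies
$$\widehat R_n\le4\beta\sqrt{n\Gamma}+288\,h\rho\,\Gamma .$$
If every suboptimal action has gap at least $\Delta$, the first term may be replaced by $16\beta^2\Gamma/\Delta$.

Both proofs are in Appendix B.

## 4 Linear UCB with Joint Differential Privacy

Regard the pairs $(P_I,p_I)$ as successive releases. They determine all the messages. Given the earlier releases, $(x_s,y_s,w_s)$ depends only on the record of user $s$.

Replacing one user therefore changes one summand in each of at most $h$ releases. Each affected $p_I$ moves by at most $2$ in Euclidean norm. The matrix summands have rank at most one, so each affected $P_I$ moves by at most $2$ in nuclear norm, and hence also in Frobenius norm. We calibrate the noise to these sensitivities, deferring the proofs to Appendix C.

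### 4.1 Pure Privacy via Nuclear-Norm Noise

**Proposition 5.** Draw $(N_I,\nu_I)$ with density proportional to $\exp(-(\|N\|_*+\|\nu\|)/b)$, where $b=4h/\varepsilon$. Then Algorithm 1 is an $\varepsilon$-billboard learner, and $\rho=b\,(18d+2\ln(20n/\alpha))$ is accurate.

### 4.2 Approximate Privacy via Gaussian Noise

**Proposition 6.** Let $0<\delta\le1/e$ and $b=6\sqrt{h\ln(1/\delta)}/\varepsilon$. Let $N_I=(W_I+W_I^\top)/2$, where $W_I$ and $\nu_I$ have i.i.d. $\mathcal N(0,b^2)$ entries. Then Algorithm 1 is an $(\varepsilon,\delta)$-billboard learner, and $\rho=b\,(2\sqrt d+\sqrt{2\ln(8n/\alpha)})$ is accurate.

Substituting these two bounds into Theorem 4, with $\alpha=1/n$, gives the following.

**Corollary 7.** The expected pseudo-regret of Algorithm 1 is
$$\tilde O\Big(d\sqrt n+\frac{d^2}\varepsilon\Big)\ \text{ with nuclear-norm noise},\qquad \tilde O\Big(d\sqrt n+\frac{d^{3/2}\sqrt{\ln(1/\delta)}}\varepsilon\Big)\ \text{ with Gaussian noise}.$$
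Under a gap $\Delta$, the term $d\sqrt n$ may be replaced by $d^2/\Delta$.

## 5 Lower Bounds

A *sign instance* has $\mathcal A=\{-1,+1\}$, a parameter with $\|\theta^*\|\le8\sqrt d$, and a fixed sequence of contexts $c_t\in\mathbb R^d$ with $\|c_t\|\le3\sqrt d$. Each *label* $\ell_t:=\langle\theta^*,c_t\rangle$ is $\pm1$. Action $a$ has feature vector $ac_t$ and reward exactly $a\ell_t$. A *mistake*, meaning $a_t\ne\ell_t$, costs regret $2$.

**Theorem 8.** Let $\varepsilon\le1/4000$ and $0\le\delta\le\varepsilon e^{-d^2}$.

1. Every $(\varepsilon,\delta)$-JDP learner has a sign instance on which $\mathbb E\widehat R_n=\Omega(\min\{n,\ d^2/\varepsilon,\ d/\varepsilon^2\})$.
2. Every $(\varepsilon,\delta)$-billboard learner has a sign instance on which $\mathbb E\widehat R_n=\Omega(\min\{n,\ d^2/\varepsilon\})$.

The constants are absolute. Both statements hold even if privacy is required only between neighbors with identical rewards.

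For $1/4000<\varepsilon\le1$ the first statement also holds, because $d$ orthogonal contexts with random labels force regret $\Omega(\min\{n,d\})$ without privacy. We give two consequences before the proof.

**Corollary 9.** Let $LS\ge24d$ and $|\mathcal A|\ge2^d$. The minimax expected pseudo-regret is
$$\tilde\Theta\big(\min\{n,\ d\sqrt n+d^2/\varepsilon\}\big)$$
among $\varepsilon$-JDP learners when $\varepsilon\le1/d$, and among $\varepsilon$-billboard learners for all $\varepsilon\le1$.

*Proof.* Corollary 7 and $r_t\le2$ give the upper bound.

The non-private lower bound $\Omega(\min\{n,d\sqrt n\})$ is the usual hypercube argument [17]. Take features $\{\pm1\}^d$, rewards $\pm1$, and $\theta^*$ uniform on $\{\pm\mu\}^d$ with $\mu=\frac14\min\{1/d,1/\sqrt n\}$. Flipping one coordinate of $\theta^*$ changes the law of the history by KL divergence at most $5n\mu^2\le1/2$. By Pinsker's inequality, each coordinate of each action has the wrong sign with probability at least $1/4$, at cost $2\mu$.

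If $\varepsilon>1/4000$, this bound is already $\Omega(\min\{n,d^2/\varepsilon\})$. Otherwise apply Theorem 8, rescaling the features and duplicating the two actions. ∎

**Corollary 10.** Let $\varepsilon\le1/4000$ and $0<\delta\le\varepsilon/e$. Every $(\varepsilon,\delta)$-JDP learner has a sign instance on which
$$\mathbb E\widehat R_n=\Omega\Big(\min\Big\{n,\ \frac d\varepsilon\min\Big\{d,\ \frac1\varepsilon,\ \sqrt{\ln(\varepsilon/\delta)}\Big\}\Big\}\Big).$$

*Proof.* Let $d'=\lfloor\min\{d,\sqrt{\ln(\varepsilon/\delta)}\}\rfloor$, and take $\lfloor d/d'\rfloor$ disjoint groups of $d'$ coordinates. Give each group in turn $\lceil(d'/\varepsilon)\min\{d',1/\varepsilon\}\rceil$ rounds, stopping if the horizon is reached. Once the users of earlier groups are fixed, the learner's behavior on the current group is JDP in dimension $d'$. Theorem 8 then supplies users on which its regret is proportional to the number of rounds in that group. The concatenated parameter has norm at most $8\sqrt d$. ∎

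*Remark.* If $LS<24d$, multiply the parameter and the rewards by $LS/(24d)$. For $\varepsilon\le\min\{1/d,1/4000\}$ and $n\ge d^2/\varepsilon$, Theorem 8 then gives regret $\Omega(LS\cdot d/\varepsilon)$.

### 5.1 Two Consequences of Privacy

Extend the learner to all contexts by treating those longer than $3\sqrt d$ as $0$. This preserves privacy.

Suppose two fixed inputs differ only in the contexts of $g$ users. Let $f$ be a function of the actions after the last of these users or, for a billboard learner, of all the messages. Then
$$|\mathbb Ef-\mathbb E'f|\le4\varepsilon g\qquad\text{if }|f|\le1,\tag{1}$$
$$\mathbb Ef\le e^{2\varepsilon g}\,\mathbb E'f\qquad\text{if }f>0\text{ and }\sup f\le e^{d^2}\inf f.\tag{2}$$

It suffices to check $g=1$. For (1), the total variation distance is at most $1-e^{-\varepsilon}+\delta\le2\varepsilon$. For (2), we have $\mathbb Ef\le e^\varepsilon\mathbb E'f+\delta\sup f\le(e^\varepsilon+\varepsilon)\mathbb E'f$. When the inputs are random, we apply (1) and (2) conditionally on all the randomness used to build them.

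**Claim 11.** Under the hypotheses of Theorem 8, some sign instance has $\mathbb E\widehat R_n=\Omega(\min\{n,d/\varepsilon\})$.

*Proof.* Draw $\theta^*\in\{\pm1\}^d$ and the labels independently and uniformly. For each coordinate $i$, send a block of $\lfloor1/(8\varepsilon)\rfloor$ users with $c_t=\ell_t\theta^*_ie_i$. If the earlier contexts of the block are set to $0$, then $\ell_t$ is independent of what the learner has seen. By (1), the true run has $\mathbb E[a_t\ell_t]\le1/2$, so $\mathbb Er_t\ge1/2$. ∎

Here and below, unused rounds are filled by repeating the last user.

### 5.2 The Construction

Each context is a faint signal plus a large nuisance vector from a hidden subspace. The subspace gains one dimension in each phase. Just after it grows, an accurate learner is still right on users whose nuisance lies in the old subspace, and it can only guess on the others. Its mistakes therefore reveal which users lie in the old subspace. We arrange that this information is available only from earlier users' contexts. We then collect $k$ fresh bits of it in each of $m$ phases.

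By Claim 11, we may assume $d\ge1000$ and $n\ge d/\varepsilon$. Set
$$m=\lfloor d/8\rfloor,\qquad k=\Big\lfloor\min\Big\{m,\ \frac{\varepsilon n}m,\ \frac1{80\varepsilon}\Big\}\Big\rfloor,\qquad T=\Big\lfloor\frac k{200\varepsilon}\Big\rfloor,\qquad\sigma=\frac1{10\sqrt k}.$$
For a billboard learner, omit $1/(80\varepsilon)$ from the minimum. In both cases $k\ge1$, $T\ge20k$ and $m(T+k)\le n$.

**The subspaces.** We build them backward in time. Let $A_m\in\mathbb R^{d\times(k+m)}$ have i.i.d. standard Gaussian entries. For $i=m,\dots,1$, with fresh randomness:

1. Draw a uniform *pattern* $\pi_i\in\{\pm1\}^k$.
2. Define a unit vector $v_i\in\mathbb R^{k+i}$. For $j\le k$, set $v_{ij}=0$ if $\pi_{ij}=+1$ and $v_{ij}=1/\sqrt k$ if $\pi_{ij}=-1$. Choose coordinate $k+1$ nonnegative so that $\|v_i\|=1$, and set the others to $0$.
3. Let the columns of $Q_i\in\mathbb R^{(k+i)\times(k+i-1)}$ be a uniformly random orthonormal basis of $v_i^\perp$.
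4. Put $A_{i-1}=A_iQ_i$ and $g_i=A_iv_i$.

The matrix $[Q_i\ v_i]$ is orthogonal and independent of $A_i$. By downward induction, $A_{i-1}$ and $g_i$ are standard Gaussian, and the three objects $A_{i-1}$, $g_i$ and $(\pi_l,Q_l)_{l\le i}$ are independent. Since $Q_iQ_i^\top+v_iv_i^\top=\mathrm{Id}$, we also have
$$A_ie_j=A_{i-1}Q_i^\top e_j+v_{ij}\,g_i .\tag{3}$$

**The users.** Fix a unit vector $u\in\mathbb R^d$. Each user has an independent uniform label $\ell$, and context $\sigma\ell u$ plus a nuisance vector. Phase $i=1,\dots,m$ has two parts.

- First come $T_i$ *regular users*, where $T_i$ is independent and uniform on $\{0,\dots,T-1\}$. Each has nuisance $A_{i-1}\xi$ for a fresh uniformly random unit vector $\xi$.
- Then come $k$ *probes*. Probe $j$ has nuisance $A_ie_j$.

**The parameter.** Let $u^\perp$ be the component of $u$ orthogonal to the columns of $A_m$, and set $\theta^*=u^\perp/(\sigma\|u^\perp\|^2)$. Every nuisance vector lies in the column space of $A_m$, so $\langle\theta^*,c_t\rangle=\ell_t$ for every user.

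Let $\mathcal G$ be the event that $\|A_m\|\le2\sqrt d$ and $\|u^\perp\|\ge1/2$. On $\mathcal G$ we have $\|c_t\|\le3\sqrt d$ and $\|\theta^*\|\le20\sqrt k\le8\sqrt d$, so the input is a sign instance. Because $k+m\le d/4$, the variable $\|u^\perp\|^2$ has a Beta distribution with mean at least $3/4$ and variance at most $1/(2d)$. Chebyshev's inequality and Fact A.2 give
$$\mathbb P(\mathcal G^c)\le2/d+e^{-d/8}\le1/400.\tag{4}$$

**The score.** Let $Y_{ij}\in\{\pm1\}$ be the learner's reward on probe $j$ of phase $i$. For a billboard learner, instead let $Y_{ij}$ be the reward this probe would receive under the message posted for the *first* probe of the phase. Define
$$Z_i=\sum_{j\le k}\pi_{ij}Y_{ij},\qquad Z=\sum_{i\le m}Z_i .$$

### 5.3 Proof of Theorem 8

**Lemma 12 (Privacy limits the score).** $\ \mathbb EZ\le8\varepsilon m(T+k)+mk/8$.

*Proof.* Condition on $T_1,\dots,T_m$. Let $\mathbb E_i$ refer to the run in which all contexts before the first probe of phase $i$ are set to $0$, with the labels unchanged. Put
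$$\Phi_i=\mathbb E_i\exp\Big(\tfrac14\sum_{l\ge i}Z_l\Big).$$

The input of this run is a function of $A_i,\dots,A_m$, the labels and the vectors $\xi$. These matrices are determined by $A_m$ and $Q_{i+1},\dots,Q_m$. Hence $\pi_i$ is independent of the input, the learner's coins and $\pi_{i+1},\dots,\pi_m$ taken together. Averaging over $\pi_i$ first,
$$\Phi_i=\cosh(1/4)^k\ \mathbb E_i\exp\Big(\tfrac14\sum_{l>i}Z_l\Big).$$
In particular $\Phi_m\le e^{k/32}$.

For $i<m$, runs $i$ and $i+1$ differ in at most $k+T_{i+1}$ contexts, all of which precede the probes of phase $i+1$. The last exponential varies by a factor of at most $e^{mk/2}\le e^{d^2}$. So (2) gives
$$\Phi_i\le e^{k/32}\,e^{2\varepsilon(k+T_{i+1})}\,\Phi_{i+1}.$$
Likewise, the true run satisfies $\mathbb Ee^{Z/4}\le e^{2\varepsilon T_1}\Phi_1$. Therefore $\mathbb Ee^{Z/4}\le\exp(2\varepsilon m(T+k)+mk/32)$, and Jensen's inequality finishes the proof. ∎

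**Lemma 13 (Accuracy raises the score).** Let $M$ be the expected number of mistakes on regular users. Then $\mathbb EZ\ge0.3\,mk-20kM/T$.

*Proof.* Fix $i$ and $j$. For $l\le T+k$, let $f_i(l)$ be the probability of a mistake on the $l$-th user of phase $i$ if that phase kept sending regular users. The learner is online and $T_i$ is independent of everything else. So the expected number of mistakes on the regular users of phase $i$ is
$$M_i=\sum_{l=1}^{T-1}(1-l/T)f_i(l),\qquad\text{whence}\qquad\sum_{l\le0.95T}f_i(l)\le20M_i.\tag{5}$$

Consider first a JDP learner. Modify the run by turning probes $1,\dots,j-1$ of phase $i$ into regular users with the same labels. By (1), this changes each of $\mathbb E[Y_{ij}\mid\pi_{ij}=\pm1]$ by at most $4\varepsilon k\le0.05$.

In the modified run, the users before probe $j$ are determined by $A_{i-1}$, $(Q_l)_{l<i}$, the phase lengths, and their own labels and vectors $\xi$. Call this collection $\mathcal H$. It is independent of $(\pi_i,Q_i,g_i)$. We now evaluate the modified run in two cases.

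*Case $\pi_{ij}=-1$.* Condition on $\mathcal H$, $\pi_i$ and $Q_i$. By (3), the probe's context is a fixed vector plus $\sigma\ell u+g_i/\sqrt k$. Its laws for $\ell=+1$ and $\ell=-1$ are within total variation distance $\sigma\sqrt k=0.1$. So the expected reward is at most $0.1$.

*Case $\pi_{ij}=+1$.* Now $e_j\perp v_i$, so $Q_i^\top e_j$ is a uniformly random unit vector independent of $\mathcal H$. By (3), the probe is distributed exactly as regular user number $T_i+j$, jointly with all the users before it. By (5), its mistake probability is
$$\frac1T\sum_{l=j}^{T-1+j}f_i(l)\le\frac{20M_i}T+0.05+\frac kT\le\frac{20M_i}T+0.1 .$$
So the expected reward is at least $0.8-40M_i/T$.

Returning to the true run,
$$\mathbb E[\pi_{ij}Y_{ij}]\ge\tfrac12\big[(0.75-40M_i/T)-0.15\big]=0.3-20M_i/T .$$

For a billboard learner, the message defining $Y_{ij}$ precedes all the probes of the phase, so no modification is needed. The two cases apply directly, with $T_i+1$ in place of $T_i+j$. They give the same inequality without any condition on $\varepsilon k$. Summing over $i$ and $j$ proves the lemma. ∎

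*Proof of Theorem 8.* We have $8\varepsilon(T+k)\le8.4\,\varepsilon T\le0.042\,k$. Lemmas 12 and 13 therefore give
$$0.3-\frac{20M}{mT}\le0.042+0.125,$$
so $M\ge mT/200$.

There are at most $mT$ regular users, so by (4) the event $\mathcal G^c$ contributes at most $mT/400$ to $M$. Hence some fixed input in $\mathcal G$ causes at least $mT/400=\Omega(mk/\varepsilon)$ expected mistakes. Substituting the two choices of $k$ gives the two statements. Every comparison in the proof changed contexts only. ∎

## References

[1] R. Shariff and O. Sheffet. Differentially private contextual linear bandits. NeurIPS 2018.

[2] M. Kearns, M. Pai, A. Roth and J. Ullman. Mechanism design in large games: incentives and privacy. ITCS 2014.

[3] X. Zhou. A simple weighted regression for private linear contextual bandits. arXiv:2612.04644.

[4] C. Q. Luu. The price of joint differential privacy in bandits. arXiv:2612.44592.

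[5] J. Hsu, Z. Huang, A. Roth, T. Roughgarden and Z. S. Wu. Private matchings and allocations. STOC 2014.

[6] A. Azize and D. Basu. Open problem: what is the complexity of joint differential privacy in linear contextual bandits? COLT 2024.

[7] F. Chen, J. Li, A. Rakhlin and D. Simchi-Levi. Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115.

[8] J. He, J. Zhang and R. Zhang. A reduction from linear contextual bandit lower bounds to estimation lower bounds. ICML 2022.

[9] S. Neel and A. Roth. Mitigating bias in adaptive data gathering via differential privacy. ICML 2018.

[10] T.-H. H. Chan, E. Shi and D. Song. Private and continual release of statistics. ICALP 2010.

[11] C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC 2010.

[12] J. He, D. Zhou, T. Zhang and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS 2022.

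[13] G. Kamath, J. Li, V. Singhal and J. Ullman. Privately learning high-dimensional distributions. COLT 2019.

[14] M. Hardt and K. Talwar. On the geometry of differential privacy. STOC 2010.

[15] T. d'Orsi and G. Novikov. On purely private covariance estimation. Preprint, 2025.

[16] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar and S. Vadhan. The limits of two-party differential privacy. FOCS 2010.

[17] T. Lattimore and C. Szepesvári. *Bandit Algorithms*, Chapter 24. Cambridge University Press, 2020.

[18] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.

[19] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[20] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

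# Supplementary Material

## A Additional Background Information

**Fact A.1** [18, Theorem 1 and Lemma 11]. Let $z_t$ be predictable vectors with $\|z_t\|\le L$, let $\eta_t$ be conditionally $1$-subgaussian, and let $U_t=\lambda\,\mathrm{Id}+\sum_{s<t}z_sz_s^\top$. Then
$$\sum_{t\le n}\ln\big(1+\|z_t\|^2_{U_t^{-1}}\big)=\ln\frac{\det U_{n+1}}{\lambda^d}\le\Gamma .$$
Moreover, with probability at least $1-\alpha/2$, every $t\le n$ satisfies $\|\sum_{s<t}\eta_sz_s\|^2_{U_t^{-1}}\le2\ln(2/\alpha)+\Gamma$.

**Fact A.2** [19]. A $p\times q$ matrix $W$ of i.i.d. standard Gaussians satisfies $\mathbb P(\|W\|>\sqrt p+\sqrt q+\tau)\le e^{-\tau^2/2}$ for all $\tau\ge0$.

**Fact A.3** [20]. Consider adaptively chosen queries answered with $\mathcal N(0,b^2\,\mathrm{Id})$ noise. Suppose each user affects a fixed set of at most $h$ queries, each by at most $D$ in Euclidean norm. Then the answers are $(\zeta+2\sqrt{\zeta\ln(1/\delta)},\delta)$-differentially private, where $\zeta=hD^2/(2b^2)$.

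## B Proofs from Section 3

*Proof of Proposition 3.* Let $\eta_s=y_s-\langle\theta^*,x_s\rangle$, which is conditionally $1$-subgaussian by Hoeffding's lemma. The weight $w_s\le1$ is fixed before $y_s$ is seen, so Fact A.1 applies to $\sqrt{w_s}x_s$ and $\sqrt{w_s}\eta_s$. Assume its event and that of Definition 2. We argue by strong induction on $t$.

*No clipping occurs.* Let $I\in\mathcal I_t$ end at round $\tau<t$, and let $s\in I$. By induction, $V_\tau\succeq U_\tau/2\succeq U_s/2\succeq V_s/3$. So $z_s=V_\tau^{-1/2}x_s$ satisfies $\|z_s\|^2\le3q_s^2$. The weights satisfy $w_sq_s^2\le\kappa$ and $w_sq_s\le\kappa\beta$. Hence $w_s\|z_s\|^2\le3\kappa$, and
$$w_s\|z_s\|\,|y_s-\langle\hat\theta_\tau,x_s\rangle|\le w_s\|z_s\|(2+\beta\|z_s\|)\le(2\sqrt3+3)\kappa\beta\le7\kappa\beta .$$

*The Gram matrix.* It follows that $\tilde G_I=\sum_{s\in I}w_sx_sx_s^\top+H_I$, where $H_I=3\kappa V_\tau^{1/2}N_IV_\tau^{1/2}$. We have $\pm H_I\preceq3\kappa\rho V_\tau\preceq4.5\,\kappa\rho\,U_t$. Summing over at most $h$ intervals gives the first assertion. In particular, the replacement in step 1 is not triggered, and $V_t\succeq V_\tau/3$.

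*The estimate.* Expanding the definitions,
$$\tilde u_I-\tilde G_I\theta^*=\sum_{s\in I}w_s\eta_sx_s+7\kappa\beta V_\tau^{1/2}\nu_I+H_I(\hat\theta_\tau-\theta^*).$$
The last two terms together have $V_\tau^{-1}$-norm at most $10\kappa\rho\beta$, and so $V_t^{-1}$-norm at most $18\kappa\rho\beta$. Also $V_t(\hat\theta_t-\theta^*)=\sum_{I\in\mathcal I_t}(\tilde u_I-\tilde G_I\theta^*)-\lambda\theta^*$. Using $V_t\succeq U_t/2$,
$$\|\hat\theta_t-\theta^*\|_{V_t}\le\sqrt2\Big(\sqrt{2\ln(2/\alpha)+\Gamma}+\sqrt\lambda\,S\Big)+18h\kappa\rho\beta=\frac{\sqrt2}3\beta+\frac\beta2\le\beta .\qquad∎$$

*Proof of Theorem 4.* Assume the event of Proposition 3. Optimism gives $r_t\le2\beta q_t$, and bounded rewards give $r_t\le2$.

We have $w_t\|x_t\|^2_{U_t^{-1}}\le\frac32w_tq_t^2\le1$ and $q_t^2\le2\|x_t\|^2_{U_t^{-1}}$. Since $z\le2\ln(1+z)$ on $[0,1]$, Fact A.1 yields
$$\sum_tw_tq_t^2\le4\Gamma .$$

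If $w_t<1$, then $w_tq_t^2=\kappa\min\{1,\beta q_t\}\ge\kappa r_t/2$. These rounds contribute regret at most $8\Gamma/\kappa=288\,h\rho\,\Gamma$.

The rounds with $w_t=1$ satisfy $\sum r_t^2\le16\beta^2\Gamma$. Apply Cauchy–Schwarz to them, or use $r_t\le r_t^2/\Delta$ under a gap. ∎

## C Privacy Proofs

*Proof of Proposition 5.* The density of the releases is the product of their conditional densities. By the sensitivity bounds in Section 4, replacing one user changes at most $h$ factors, each by a ratio of at most $e^{4/b}$. This gives $\varepsilon$-privacy.

For accuracy, rescale so that $b=1$. By Weyl's integration formula, the unordered eigenvalues of $N_I$ have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-\sum_i|\lambda_i|}$. Given the others, one eigenvalue therefore has density proportional to $|p(z)|e^{-|z|}$, where $p$ is a monic polynomial with $d-1$ real roots.

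Let $|z|\ge d$, let $s\in[0,d]$, and let $a$ be a root of $p$. Since $|z-a|\le|s-a|+2|z|$ and $\ln(1+y)\le\sqrt y$,
$$\ln|z-a|-\ln|s-a|\le\sqrt{2|z|/|s-a|}.$$
The average of the right side over $s\in[0,d]$ is at most $4\sqrt{|z|/d}$. Summing over the roots and applying Jensen's inequality,
$$|p(z)|\le e^{4\sqrt{d|z|}}\cdot\frac1d\int_0^d|p(s)|\,ds .$$

The normalizing constant is at least $e^{-d}\int_0^d|p(s)|\,ds$, and $4\sqrt{d|z|}\le8d+|z|/2$. So the conditional density at $z$ is at most $e^{9d-|z|/2}/d$. A union bound over the eigenvalues gives $\mathbb P(\|N_I\|>R)\le4e^{9d-R/2}$ for $R\ge d$.

Finally, $\|\nu_I\|$ has the Gamma$(d,1)$ distribution, so $\mathbb P(\|\nu_I\|>R)\le2^de^{-R/2}$. Take $R=18d+2\ln(20n/\alpha)$ and sum over the intervals. ∎

*Proof of Proposition 6.* The release $P_I$ is the symmetrization of a query answered with noise $W_I$. Apply Fact A.3 with $D^2=8$. Then $\zeta=\varepsilon^2/(9\ln(1/\delta))$, so the privacy parameter is at most $\varepsilon/9+2\varepsilon/3\le\varepsilon$. Accuracy follows from $\|N_I\|\le\|W_I\|$, Fact A.2, and a union bound over fewer than $4n$ events. ∎

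## D Sign Instances under Weaker Requirements

We verify the first three rows of the table in Section 1.2. On a sign instance the learner always recovers the label, since $\ell_t=a_ty_t$.

**No privacy.** The label of $c_t$ is determined whenever $c_t$ lies in the span of the earlier contexts. So at most $d$ mistakes are needed.

**I.i.d. users.** Let $\Theta$ be a $1/(2L)$-net of the ball of radius $S$, with $\ln|\Theta|=\tilde O(d)$. Some member of $\Theta$ predicts every label correctly. Use epochs of lengths $n_j=2^j$. After each epoch, post $\theta\in\Theta$ with probability proportional to $e^{-\varepsilon K(\theta)/2}$, where $K(\theta)$ counts the mistakes of $\theta$ on that epoch. In the next epoch, play the sign of $\langle\theta,c_t\rangle$. This is an $\varepsilon$-billboard learner.

The normalizing constant is at least $1$, so a $\theta$ with error probability $p$ is posted with probability at most $\mathbb Ee^{-\varepsilon K(\theta)/2}\le e^{-\varepsilon pn_j/3}$. A union bound gives expected error $O(\ln|\Theta|/(\varepsilon n_j))$. Each epoch thus costs $\tilde O(d/\varepsilon)$.

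**Private rewards, public contexts.** Take $\rho$ and $\nu_I$ from Proposition 5 with $\alpha=1/n$. Redefine
$$\kappa^{-1}=\max\Big\{2,\ h\rho\sqrt{2\ln(2n^2h)/d}\Big\}=\tilde O(\sqrt d/\varepsilon),$$
$$U_t=\lambda\,\mathrm{Id}+\sum_{s<t}w_sc_sc_s^\top,\qquad q_t=\|c_t\|_{U_t^{-1}},\qquad w_t=\min\{1,\kappa/q_t\}.$$
These quantities are public and not random.

For each dyadic $I$ ending at $\tau$, release $\tilde u_I=\sum_{s\in I}w_s\ell_sc_s+\kappa U_\tau^{1/2}\nu_I$. Each summand has $U_\tau^{-1}$-norm at most $\kappa$, so the releases are $\varepsilon$-private with respect to the rewards. In round $t$, play the sign of $\langle U_t^{-1}\sum_{I\in\mathcal I_t}\tilde u_I,\ c_t\rangle$.

This prediction differs from $\ell_t$ by a bias of at most $q_t\sqrt\lambda\,S=q_t$ and by at most $h$ noise terms $\kappa\langle U_\tau^{1/2}U_t^{-1}c_t,\nu_I\rangle$. In each noise term the first vector is fixed and has norm at most $q_t$. The direction $\omega$ of $\nu_I$ is uniform, so $\mathbb P(|\langle v,\omega\rangle|>z)\le2e^{-dz^2/2}$ for every unit vector $v$. Hence, with probability at least $1-2/n$, every round has total error at most $2q_t$.

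A mistake then forces $q_t\ge1/2$, and so $w_tq_t^2\ge\kappa/2$. By Fact A.1 this happens $O(\Gamma/\kappa)=\tilde O(d^{3/2}/\varepsilon)$ times. ∎
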